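\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecr}{\eps^{\sf cr}}
\newcommand{\dcr}{\delta^{\sf cr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{definition}[lem]{Definition}

\begin{document}

\title{Crowd IDs Reconsidered:\\ Central Differential Privacy under Sybil Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
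The \emph{Encode, Shuffle, Analyze} (ESA) architecture gives its intermediary two jobs: making reports anonymous, and suppressing reports whose \emph{Crowd ID} is rare. Theory has concentrated on the first. Erlingsson et al.~\cite{esa} concluded that anonymity leaves little use for data-derived Crowd IDs, and thresholds are commonly thought helpless against a \emph{Sybil} attacker, who fills crowds with reports of its own.

We show that thresholding, together with a public limit on the reports admitted to each channel, has the full power of a trusted curator. For every threshold $T\geq2$, every central differentially private mechanism on finite data has a one-round ESA protocol with the same $\eps$ and, up to negligible statistical error, the same $\delta$ and output distribution. Each respondent's guarantee holds against an active, computationally unbounded attacker that controls the analyzer, \emph{all} other respondents, and any minority of the shuffler instances. Respondents share no secrets, and communication is polynomial in the formula size of the mechanism. The result covers thresholds on reports, thresholds on distinct respondents, and ESA's randomized report deletion.

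Against the same attacker, anonymity alone gives exactly the local model. The gap is exponential: with Crowd IDs, $O(\log d)$ respondents suffice to select a nearly most popular of $d$ attributes, while shuffling needs $\Omega(\sqrt d)$ even if a third of the respondents are honest.
\end{abstract}

\section{Introduction}

A software vendor may promise to read a crash report only if many other users have sent a similar one. The promise is easy to explain and cheap to enforce. It is also easy to evade. A vendor who suspects that somebody sent a particular report can forge enough copies to lift it over the threshold. This is a \emph{Sybil attack}~\cite{douceur}.

The \emph{Encode, Shuffle, Analyze} (ESA) architecture~\cite{prochlo} makes such a promise. Respondents label their reports with \emph{Crowd IDs}. An intermediary, the shuffler, discards the small crowds and forwards the others anonymously to an analyzer. The hope is to approach the accuracy of a trusted curator while trusting only a party that never reads a report. This paper asks how much of that hope survives when a respondent cannot trust anybody else in the crowd.

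\subsection{Anonymity and Thresholds, in Theory and Practice}

Formal work on ESA has mostly kept the anonymity and dropped the thresholds~\cite{amplification,cheu}. Erlingsson et al.~\cite{esa} compared the two directly. They gave ESA an attack model, with reporting channels and several shuffler instances, and they analyzed its randomized thresholding. After charging each Crowd ID to the respondent's local privacy budget, they judged that amplification by shuffling had made data-derived Crowd IDs obsolete.

Anonymity has indeed proved powerful when respondents can be trusted. Beimel et al.~\cite{bhns} compute every central mechanism in two rounds of shuffling, against a passively corrupted minority. Bitansky et al.~\cite{begi} do so in one round, against an analyzer that acts alone. Large coalitions change the picture. Cheu and Ullman~\cite{cu} showed that one-round protocols which stay private with only a third of the respondents need exponentially more samples than a curator for selection and for agnostic parity learning. With a single honest respondent, anonymity hides nothing.

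Thresholds have not been seen as a remedy. The designers of ESA describe the Sybil attack and set it aside~\cite{prochlo}. Those of the STAR system regard it as unavoidable in threshold aggregation~\cite{star}. Murakami et al.~\cite{murakami} do withstand arbitrary collusion with respondents, but for frequency estimation only, and by having the shuffler itself add the noise.

\subsection{Primitives and Attack Models}

We show that a thresholding shuffler can stand in for a curator on \emph{every} task, even under a full Sybil attack. The one further thing we ask of it is admission control: each channel has a public limit on the reports it accepts. Rejecting overfull batches is a familiar precaution~\cite{saa}, although our limits are much tighter than those usually considered. Neither feature helps alone, since without the threshold or without the limit only local privacy remains.

An attacker with no more reports than the respondents it displaces can, in our protocols, complete only one crowd per channel. If its victim picks one of four IDs at random, the attacker gets to test one guess. This reveals about $0.81$ of the victim's two random bits. Because that is less than half, many such tests can be turned into a secure multiplication.

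It is classical that simple two-party functions with public outputs can be complete for \emph{interactive} secure computation~\cite{kilian}. The difficulty here is that there is one round. Respondents never learn which crowds were released, so they cannot discard exposed trials or catch a cheater. The closest non-interactive results concern \emph{quadratic multiparty encodings}, in which a trusted party evaluates an arbitrary degree-two function of locally prepared values. To our knowledge, the best published constructions tolerate about $2n/3$ passive corruptions among $n$ parties~\cite{aikp}, or any number given correlated secret randomness~\cite{llw}. We need to tolerate $n-1$ active corruptions, with no correlated randomness, and with a trusted party that only counts.

The budget calculation of~\cite{esa} remains correct for the local guarantee, which must hold after the shuffler is compromised. What fails is the broader conclusion that anonymity subsumes Crowd IDs.

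\subsection{Summary of Contributions}

The main result is Theorem~\ref{thm:main}. It is reached as follows.
\begin{enumerate}
\item[\S\ref{sec:defs}] We define differential privacy under Sybil attacks. It equals local privacy if either thresholds or admission limits are missing.
\item[\S\ref{sec:gates}] We obtain two simple gates from each of three thresholding rules.
\item[\S\ref{sec:products}] We turn these gates into a one-round multiplication that stays private under arbitrary misbehavior by the other respondent. This is the core of the paper.
\item[\S\ref{sec:many}] We extend it to quadratic maps of $n$ inputs, with any minority of the shuffler instances compromised.
\item[\S\ref{sec:main}] We compute every central mechanism, and deduce an exponential separation between Crowd IDs and anonymity.
\end{enumerate}

\section{Definitions and Assumptions}
\label{sec:defs}

Throughout, $\F$ is the field with two elements, $[n]=\{1,\dots,n\}$, and logarithms are natural. We write $X\approx_\eta Y$ if $X$ and $Y$ are within total variation distance $\eta$. There are $n\geq2$ respondents, with data in a finite set $\calD$.

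A mechanism $\calM$ on $\calD^n$ is \emph{$(\eps,\delta)$-differentially private} (DP)~\cite{dmns} if
\[
\Pr[\calM(D)\in S]\leq e^\eps\Pr[\calM(D')\in S]+\delta
\]
for all events $S$ and all $D,D'$ that differ in one record. A DP mechanism on a single record is a \emph{local randomizer}.

\subsection{Reports, Crowds, and Thresholds}

A \emph{report} consists of a channel, a Crowd ID from that channel's finite public list, and a payload. A \emph{crowd} is the multiset of reports with a given channel and ID. A shuffler instance processes one batch per channel. It shows the IDs and payloads of the crowds it releases, and nothing about the others. We consider three rules.

\mypar{Counting} Each channel has a public \emph{cap}. A channel that receives more reports than its cap is discarded. Otherwise, every crowd with at least $T$ reports is released. Senders are not authenticated.

\mypar{Authenticating} Each respondent has a public \emph{quota}, possibly zero, on each channel. A respondent who exceeds it is ignored on that channel. Every crowd with reports from at least $T$ distinct respondents is released. Here $T\leq n$.

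\mypar{Deleting} This is the counting rule preceded by the randomized deletion of~\cite[Section~V]{esa}. For $\ecr,\dcr\in(0,1]$, put $\mu=(2/\ecr)\log(2/\dcr)$. After the cap is checked, each crowd draws an independent $Z\sim\mathsf{Laplace}(2/\ecr)$ and loses $\max\{0,\lceil\mu-Z\rceil\}$ uniformly chosen reports, or all of them if it has fewer. What remains is released if it has size at least $T$. (In~\cite{esa} the shuffler aborts when $Z>\mu$. That event has probability $\dcr/4$ per crowd, which our bounds absorb.)

\smallskip
The protocol designer sets the channels and their caps or quotas, but takes $T$, $\ecr$ and $\dcr$ as given. Our proofs never use anonymity. They hold even if released reports are labeled with their senders.

\subsection{The Sybil Attack Model}

As in~\cite{esa}, there are $K$ shuffler instances, each either honest or fully compromised. A \emph{protocol} consists of one randomized encoder per respondent and an analyzer. Encoders use independent coins and send all their reports at once. The number of reports from each respondent on each channel is fixed in advance and respects the limits, so traffic volume reveals nothing.

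An attack on respondent $i$ has three steps.
\begin{enumerate}
\item The attacker chooses at most $t$ instances and reads everything that $i$ sends to them.
\item It chooses \emph{all other reports} received by the remaining instances. It may use any identity except $i$.
\item It sees the output of those instances.
\end{enumerate}
The attacker is computationally unbounded. Honest instances are ideal: reports on their way to them cannot be read or copied. Let $\View(x)$ denote the attacker's coins and observations when $i$ holds $x$.

\begin{definition}[Sybil DP]
A protocol is \emph{$(\eps,\delta)$-Sybil DP} if, for every $i$ and every attack on $i$, the map $x\mapsto\View(x)$ is an $(\eps,\delta)$-DP local randomizer.
\end{definition}

The attacker may run any of the other encoders honestly. The definition therefore protects every honest respondent against every coalition.

\begin{prop}[Thresholds and limits are both needed]
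\label{prop:local}
Consider the counting rule with $T=1$, or with any $T$ and no caps. A protocol is $(\eps,\delta)$-Sybil DP if and only if each encoder is an $(\eps,\delta)$-DP local randomizer.
\end{prop}

The case $T=1$ is the usual multi-message shuffle model.

\subsection{Simulation and Composition}

We prove more than Sybil DP. The attacker can do no better than choose inputs for the other respondents and ask a curator for one answer.

\begin{definition}[Error and leakage]
Let $F(v_1,\dots,v_n)$ be a possibly randomized function. A protocol computes $F$ with \emph{error} $\eta$ if, in every honest execution, the analyzer's output is within distance $\eta$ of $F(v)$. It has \emph{leakage} $\eta$ if, for every $i$ and every attack on $i$, there are a random state $\sigma$ and a randomized map $\Sim$ such that
\[
\View(v_i)\approx_\eta\Sim\big(\sigma,F(v_i,v^*)\big)\quad\text{for all }v_i.
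\]
Here $v^*=(v_j^*)_{j\neq i}$ is part of $\sigma$, and the law of $\sigma$ does not depend on $v_i$.
\end{definition}

\begin{lem}[Parallel composition]
\label{lem:compose}
Let protocols for $F_1,\dots,F_L$, with leakages $\eta_1,\dots,\eta_L$, run with independent coins on disjoint channels of honest instances. Respondent $i$ may supply random, correlated inputs $v_i^1,\dots,v_i^L$. The view of an attack on $i$ is within $\sum_l\eta_l$ of a randomized function of a state $\sigma$ and the values $F_l(v_i^l,v^{*l})$. The state contains all the $v^{*l}$ and is independent of the inputs of $i$. The same bound holds conditionally on those inputs.
\end{lem}

We use this lemma by conditioning on $\sigma$. Subprotocols then act as ideal functions, whose other inputs the attacker has fixed in advance. Both statements above are proved in Appendix~\ref{app:defs}.

We rely on two published results. A random map $h$ into $\F^\ell$ is \emph{universal} if $\Pr[h(z)=h(z')]\leq2^{-\ell}$ whenever $z\neq z'$.

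\begin{lem}[Leftover hash lemma~\cite{ill}]
\label{lem:lhl}
Let $X$ be uniform on a set of size $M$ and independent of a universal $h$. The distance of $h(X)$ from uniform, averaged over $h$, is at most $\frac12\sqrt{2^\ell/M}$.
\end{lem}

A map $\hat f(y;\rho)$, with $\rho$ a uniform bit string, \emph{encodes} $f(y)$ within $\eta$ if two conditions hold for every $y$. First, a fixed decoder recovers $f(y)$ from $\hat f(y;\rho)$ with probability at least $1-\eta$. Second, $\hat f(y;\rho)$ is within distance $\eta$ of a fixed randomized function of $f(y)$. Its \emph{degree} is its degree over $\F$ in the bits of $(y,\rho)$.

\begin{thm}[Cubic encodings~\cite{ik02,aik}]
\label{thm:cubic}
If the output bits of $f$ have Boolean formulas of total size $s$, then $f$ is encoded within $0$ by a map of degree three and size $\poly(s)$.
\end{thm}

\section{Gates via Crowd IDs}
\label{sec:gates}

Until Theorem~\ref{thm:instances} we work with a single honest instance. Call two of the respondents Alice and Bob. Each channel will implement one of two gates.

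\mypar{Match} Alice holds $\alpha\in\F^2$ and Bob holds $\beta\in\F^2$. The output is $\ind{\alpha=\beta}$.

\mypar{Choice} Alice holds strings $m_0,m_1$ and Bob holds a bit $c$. The output is $(c,m_c)$. This is a one-time memory~\cite{gkr} whose choice bit becomes public.

\smallskip
We arrange for a crowd to reach the threshold exactly when both Alice and Bob join it. In a match gate, each joins the crowd named by their input. In a choice gate, Alice joins crowds $0$ and $1$ with payloads $m_0$ and $m_1$, and Bob joins crowd $c$. The admission limit prevents either of them from joining additional crowds.

\begin{lem}[Gates]
\label{lem:gates}
Let $T\geq2$. Under the counting and authenticating rules, each gate can be computed on one channel with $O(T)$ reports, no error and no leakage. Under the deleting rule, $O(T+\mu)$ reports give error and leakage $O((\dcr)^{1/20})$.
\end{lem}

From now on we treat the gates as exact. We restore the error of the deleting rule in Theorem~\ref{thm:main}.

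Choice gates let a respondent answer a message that it never receives.

\begin{lem}[Replies]
\label{lem:reply}
Let Bob hold $y\in\F^L$ and let Alice hold an affine map $\Phi$ on $\F^L$. Then $(y,\Phi(y))$ can be computed with $L$ choice gates, no error and no leakage.
\end{lem}

We describe this protocol by saying that Bob \emph{announces} $y$ and Alice \emph{replies} $\Phi(y)$. Both still send all their reports simultaneously. An announcement without a reply is the case $\Phi=0$. Proofs are in Appendix~\ref{app:gates}.

\section{Products via Matching}
\label{sec:products}

Suppose Alice holds bits $(u,a)$ and Bob holds bits $(v,b)$. We want the analyzer to learn $uv+a+b$. A choice gate would expose one of the factors, so we use match gates on random IDs instead.

Split $\alpha,\beta\in\F^{2N}$ into $N$ pairs of bits, and let $e_k$ indicate that $(\alpha_{k1},\alpha_{k2})=(\beta_{k2},\beta_{k1})$. Then
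\[
e_k=(1+\alpha_{k1}+\beta_{k2})(1+\alpha_{k2}+\beta_{k1}).
\]
Put $g(\alpha)=\sum_k(\alpha_{k1}+\alpha_{k2}+\alpha_{k1}\alpha_{k2})$. Expanding gives
\begin{equation}
\label{eq:match}
\sum_k(1+e_k)=g(\alpha)+g(\beta)+\langle\alpha,\beta\rangle.
\end{equation}
Thus the matches reveal an inner product, up to terms that each respondent can cancel alone.

Algorithm~\ref{alg:bit} cancels all but one of the $2N$ products in this inner product. Each cancellation requires one respondent to announce a bit, so each gives up about $N$ bits. The matches cost each about $0.81N$ more, which leaves room to hide the last product. Extracting a product from a leaky inner product follows Gupta et al.~\cite{gims}, and the masking of inputs follows Beaver~\cite{beaver}.

\begin{algorithm}[t]
\caption{Bit product $uv+a+b$.}
\label{alg:bit}
\begin{algorithmic}[1]
\REQUIRE A public invertible $G\in\F^{2N\times2N}$.
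\STATE Alice draws $\alpha$ and Bob draws $\beta$, uniformly in $\F^{2N}$.
\STATE They compute $e_1,\dots,e_N$ with match gates.
\STATE In $\F\times\F^{N-1}\times\F^N$, write $G\alpha=(\xi,p,q)$ and $G^{-\top}\beta=(\xi',p',q')$.
\STATE Alice announces $(U,p)$, where $U=u+\xi$. Bob replies $R_B=b+g(\beta)+\xi'U+\langle p,p'\rangle$.
\STATE Bob announces $(V,q')$, where $V=v+\xi'$. Alice replies $R_A=a+g(\alpha)+\xi V+\langle q,q'\rangle$.
\STATE The analyzer outputs $\sum_k(1+e_k)+R_A+R_B+UV$.
\end{algorithmic}
\end{algorithm}

The attacker knows $G$ before choosing its guesses, which would normally defeat an extractor. Here it does not. Changing the guesses only translates a uniform vector, so all guesses leak equally.

\begin{thm}[Bit products]
\label{thm:bit}
For all but a $2^{-\Omega(N)}$ fraction of invertible $G$, Algorithm~\ref{alg:bit} computes $uv+a+b$ with no error and leakage $2^{-\Omega(N)}$.
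\end{thm}

\mypar{Consistent inputs} We will need each input bit in many products, and an attacker could give it a different value in each. Algorithm~\ref{alg:outer} prevents this. It computes $uv^\top+A+B$ for vectors $u,v\in\F^m$ and masks $A,B\in\F^{m\times m}$. Each respondent multiplies a random preimage of its vector under a hash that the attacker cannot anticipate. This resembles the use of privacy amplification for string oblivious transfer~\cite{bcw}, except that both sides must be protected at once.

\begin{algorithm}[t]
\caption{Outer product $uv^\top+A+B$.}
\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE An integer $R\geq4m(m+1)$.
\STATE Alice draws uniform $H\in\F^{m\times R}$ and $\tilde A\in\F^{R\times R}$, and a uniform solution $\tilde u$ of $H\tilde u=u$ (zero if none exists).
\STATE Bob draws $H'$, $\tilde B$ and $\tilde v$ in the same way.
\STATE They compute $O=\tilde u\tilde v^\top+\tilde A+\tilde B$ with $R^2$ runs of Algorithm~\ref{alg:bit}.
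\STATE Alice announces $H$. Bob replies $B+H\tilde BH'^\top$.
\STATE Bob announces $H'$. Alice replies $A+H\tilde AH'^\top$.
\STATE The analyzer adds both replies to $HOH'^\top$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Outer products]
\label{thm:outer}
Algorithm~\ref{alg:outer} computes $uv^\top+A+B$ with error $2^{m+1-R}$ and leakage $e^{-R/8}+R^22^{-\Omega(N)}$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:products}.

\section{Many Respondents and Many Shufflers}
\label{sec:many}

A quadratic map is a sum of terms that each involve at most two respondents. Pairwise outer products therefore suffice to compute it. Below, $\lambda$ is a statistical security parameter.

\begin{lem}[Quadratic maps]
\label{lem:quad}
Every map $Q\colon(\F^m)^n\to\F^{m'}$ of degree at most two can be computed on one honest instance with $\poly(n,m,m',\lambda)$ gates and payload bits, and with error and leakage $2^{-\lambda}$.
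\end{lem}

No single instance needs to be trusted. Respondents can split their inputs across instances by polynomial secret sharing, as in~\cite{bgw}. The instances never communicate with each other.

\begin{thm}[Compromised instances]
\label{thm:instances}
Suppose that any $t<K/2$ of $K$ instances may be compromised. Every $Q$ as above can be computed with $\poly(n,m,m',K,\lambda)$ gates and payload bits, and with error and leakage $2^{-\lambda}$.
\end{thm}

The proofs are in Appendix~\ref{app:many}.

\section{Central Mechanisms in the ESA Framework}
\label{sec:main}

Theorem~\ref{thm:cubic} reduces every function to degree three, while Section~\ref{sec:many} handles degree two. Perfectly private encodings cannot close this gap~\cite{ik00}. A small statistical error is enough, however, and we include a full proof.

\begin{lem}[Quadratic encodings]
\label{lem:enc}
If the output bits of $f$ have Boolean formulas of total size $s$, then $f$ is encoded within $2^{-\lambda}$ by a map of degree two and size $\poly(s,\lambda)$.
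\end{lem}

The construction first encodes a product $xyz$ so that $x$ leaks with probability $1/2$, $y$ leaks with probability $1/4$, and $z$ never leaks. Since $1/2+1/4<1$, sharing $x$ and $y$ with dual codes removes the leak. This strategy of amplifying a leaky primitive is borrowed from work on weak oblivious transfer~\cite{dks} and on additive encodings~\cite{begi}.

Say that $\calM$ has \emph{formula size} $s$ if $\calM(x)=f(x,r)$ for a uniform bit string $r$, where $f$ has at most $s$ input bits and formulas of total size at most $s$. Records are written as bit strings so that every string denotes an element of $\calD$. Every mechanism with finite domain and range is arbitrarily close to one of finite formula size.

\begin{algorithm}[t]
\caption{A central mechanism from Crowd IDs.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\calM(x)=f(x,r)$, and a quadratic encoding $\hat f$ of $f$.
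\STATE \textbf{Encode:} Respondent $i$ draws uniform $r_i,\rho_i$. It enters $(x_i,r_i,\rho_i)$ into the protocol of Theorem~\ref{thm:instances} for
\[
\textstyle Q=\hat f\big(x_1,\dots,x_n,\sum_jr_j;\ \sum_j\rho_j\big).
\]
\STATE \textbf{Shuffle:} Each instance applies its limits and threshold.
\STATE \textbf{Analyze:} The analyzer recovers $Q$ and decodes it.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Main theorem]
\label{thm:main}
Let $\calM$ have formula size $s$, let $T\geq2$, and let $t<K/2$. Under the counting or the authenticating rule, Algorithm~\ref{alg:main} runs in one round with $\poly(n,s,K,T,\lambda)$ bits of communication. With $\eta=2^{-\lambda}$, it satisfies the following.
\begin{enumerate}
\item \textbf{Utility guarantee:} When all parties follow the protocol, the output is within distance $\eta$ of $\calM(x_1,\dots,x_n)$.
\item \textbf{Privacy guarantee:} The protocol has leakage $\eta$ against attackers that control the analyzer, all other respondents and $t$ instances. If $\calM$ is $(\eps,\delta)$-DP, the protocol is
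\[
\big(\eps,\ \delta+(1+e^\eps)\eta\big)\text{-Sybil DP}.
\]
\end{enumerate}
Under the deleting rule the same holds with $T+\mu$ in place of $T$ in the communication, and with
\[
\eta=2^{-\lambda}+\poly(n,s,K,\lambda)\cdot(\dcr)^{1/20}.
\]
\end{thm}

Besides the channels and their limits, the only setup is a pair of fixed public matrices, one from Theorem~\ref{thm:bit} and one from the proof of Lemma~\ref{lem:enc}. Random choices work with overwhelming probability. Under the deleting rule, $\mu$ grows only logarithmically in $1/\dcr$, so $\eta$ can be made negligible at polynomial cost.

\begin{cor}[Histograms and selection]
\label{cor:apps}
Let $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $d\geq2$. Under the counting or the authenticating rule, there are one-round $(\eps,\delta)$-Sybil DP protocols with $\poly(n,d,K,T,\log(1/\delta))$ communication that, with probability $0.99$:
\begin{enumerate}
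\item for data in $[d]$, estimate every frequency to within $O(\log d/(\eps n))$;
\item for data in $\{0,1\}^d$, select a coordinate whose mean is within $O(\log d/(\eps n))$ of the largest.
\end{enumerate}
\end{cor}

Proofs are in Appendix~\ref{app:main}.

\mypar{Comparison with anonymity} Take $\eps=1$ and sufficiently small $\delta>0$. By Proposition~\ref{prop:local}, Sybil DP protocols without thresholds are local, so their histogram error is $\Omega(\min\{1,\sqrt{\log d/n}\})$~\cite{bs}. For selection to constant accuracy, Corollary~\ref{cor:apps} needs $O(\log d)$ respondents. One-round shuffling needs $\Omega(\sqrt d)$, with any number of messages, even if privacy is required only when a third of the respondents are honest~\cite{cu}.

\mypar{Other attackers} If colluding respondents follow the protocol, the admission limits are never exceeded. They can then be dropped, and the channels merged by prefixing each ID with its channel. At the other extreme, a respondent who fears that every instance is compromised can apply a local randomizer to $x_i$ before encoding it. This supplies a backstop in the sense of~\cite{esa}, at the usual cost in accuracy.

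\mypar{Limitations and open questions} Theorem~\ref{thm:main} is a feasibility result, and its polynomials are far too large for deployment. It protects privacy only: a respondent who drops out or cheats can spoil the output. It also uses many channels, each with a tight cap or with unequal quotas. We do not know whether one cap on a single batch suffices against active attackers, or whether equal quotas suffice for some threshold.

\section{Conclusions}

Of the two services that an ESA shuffler provides, anonymity depends on the honesty of other respondents and thresholding does not. When every other report may be forged, a shuffler that only anonymizes offers the local model. A shuffler that limits its input and suppresses small crowds offers the central model, without adding noise, reading a payload or knowing which mechanism is being computed. Crowd IDs therefore belong in the formal study of ESA. The next task is to find protocols for particular problems, such as selection, that use them at practical cost.

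\appendix

\subsection{Missing details from Section~\ref{sec:defs}}
\label{app:defs}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Every view is a post-processing of the reports of $i$, so local privacy implies Sybil DP. Conversely, there is an attack that reveals all those reports. If $T=1$, the attacker sends nothing. If there are no caps, it adds $T$ reports to every crowd and removes them from the output.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Fix the attacker's coins. This fixes its reports, and hence an attack on each of the $L$ protocols. Given the inputs of $i$, the $L$ views are independent. Replace them one at a time by their simulations, drawing the states independently. The $l$th replacement costs $\eta_l$, and the law of each state does not depend on the inputs. Let $\sigma$ consist of these states and the attacker's coins.
\end{proof}

\subsection{Missing details from Section~\ref{sec:gates}}
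\label{app:gates}

\begin{proof}[Proof of Lemma~\ref{lem:gates}]
The output of a choice gate contains Bob's input, so any attack on him can be simulated exactly. The match gate is symmetric. It therefore suffices to consider attacks on Alice.

For each rule we find an ID $c^*$, determined by the attacker's reports, such that no other crowd is released. The simulator uses $c^*$ as Bob's input. The gate's output tells it whether Alice joined that crowd and with which payload, so it can reproduce the treatment of that crowd exactly.

\emph{Counting.} Choose positive integers $n_A+n_B=T$. Alice joins a crowd by sending $n_A$ identical reports, and Bob by sending $n_B$. The cap is the honest total, namely $n_A+n_B$ for a match and $2n_A+n_B$ for a choice. In an honest run, a crowd is released exactly when both join it. If the attacker sends more than $n_B$ reports, the channel is discarded whatever Alice holds. Otherwise, a released crowd must contain all of the attacker's reports. Take $c^*$ to be its most frequent ID, breaking ties arbitrarily.

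\emph{Authenticating.} Alice and Bob join a crowd by sending one report. Bob has quota one. Alice has quota one for a match and two for a choice. A further $T-2$ respondents have quota four and send an empty report to every ID. All other quotas are zero. A crowd is released exactly when all $T$ admitted respondents are in it. Take $c^*$ to be the ID of the report accepted in Bob's name, or any ID if there is none. The reports of the $T-2$ helpers are constant and reveal nothing.

\emph{Deleting.} Put $\theta=T+\mu$. We may assume $\theta\geq30$, since otherwise $\dcr$ exceeds an absolute constant and the bound is trivial. Use the counting construction with $n_A=n_B=\lceil0.6\theta\rceil$. For each crowd,
\[
\Pr[|Z|>\theta/20]=e^{-\theta\ecr/40}\leq(\dcr/2)^{1/20}.
\]
Suppose $|Z|\leq\theta/20$. A crowd of size at most $1.5n_A<0.95\theta$ keeps fewer than $\theta-\mu=T$ reports and is suppressed. A crowd of size $2n_A\geq1.2\theta$ keeps at least $T+0.15\theta-1\geq\max\{T,0.15\theta\}$ reports and is released. Its survivors are a uniform subset, so they miss all of Alice's reports with probability at most $2^{-0.15\theta}\leq(\dcr/2)^{1/5}$. This bounds the error.

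An attacker within the cap sends at most $n_A$ reports. Let $c^*$ be its most frequent ID. Each of the at most three other crowds has size at most $1.5n_A$, so it is suppressed except with probability $(\dcr/2)^{1/20}$. This bounds the leakage.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reply}]
Write $\Phi(y)=\phi_0+\sum_jy_j\phi_j$. Alice draws $r_1,\dots,r_L$ uniformly subject to $\sum_jr_j=\phi_0$. In gate $j$ she offers $(r_j,r_j+\phi_j)$ and Bob chooses $y_j$. For any choices $y^*$, the selected strings are uniform subject to having sum $\Phi(y^*)$. This gives both correctness and the simulation of attacks on Alice. Bob's input is part of the output.
\end{proof}

\subsection{Missing details from Section~\ref{sec:products}}
\label{app:products}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
We have $\langle\alpha,\beta\rangle=\langle G\alpha,G^{-\top}\beta\rangle=\xi\xi'+\langle p,p'\rangle+\langle q,q'\rangle$. By~\eqref{eq:match}, the analyzer outputs
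\[
a+b+\xi\xi'+\xi V+\xi'U+UV=a+b+(U+\xi)(V+\xi'),
\]
which equals $uv+a+b$.

An attack on Alice fixes a guess $c_k\in\F^2$ for each pair $\alpha_k$, and it fixes Bob's announcement. Its view is a randomized function of
\[
W=(e,p),\qquad U=u+\xi,\qquad R_A=a+\psi(\alpha),
\]
where $e_k=\ind{\alpha_k=c_k}$ and $\psi$ is a fixed function.

\emph{The bit $\xi$ is hidden.} Let $\Delta(G)$ be the distance between $(e,p,\xi)$ and $(e,\bar p,\bar\xi)$, where $(\bar p,\bar\xi)$ is uniform and independent of $e$. This distance does not depend on the guesses. Indeed, $\alpha+c$ is uniform, $e$ records its zero pairs, and $G\alpha$ differs from $G(\alpha+c)$ by a constant.

The $e_k$ are independent with mean $1/4$. By Hoeffding's inequality, at most $N/3$ of them equal one, except with probability $e^{-N/72}$. Given any such $e$, the vector $\alpha$ is uniform on a set of size at least $3^{2N/3}$. For a uniform invertible $G$ and $z\neq0$, the vector $Gz$ is uniform among nonzero vectors. Any fixed $\ell$ rows of $G$ thus form a universal map. For $\ell\leq N+1$, Lemma~\ref{lem:lhl} gives
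\[
\mathbf{E}_G\,\Delta(G)\leq e^{-N/72}+\tfrac12\sqrt{2^{N+1}3^{-2N/3}}=2^{-\Omega(N)},
\]
because $2^3<3^2$. The same bound applies to Bob's $N+1$ bits $(\xi',q')$, since $G^{-\top}$ is also uniform. By Markov's inequality, both distances are $2^{-\Omega(N)}$ for all but a $2^{-\Omega(N)}$ fraction of $G$. Fix such a $G$.

\emph{Simulation.} Draw $W=(e,\bar p)$. For each $j\in\F$, draw $\psi_j$ from the true conditional law of $\psi(\alpha)$ given this value of $W$ and $\xi=j$. Use $0$ if that law is undefined. Set $v^*=\psi_0+\psi_1$ and $b^*=0$. None of this depends on $(u,a)$.

With $\bar\xi$ an independent uniform bit, the real triple is within $\Delta(G)$ of $(W,\,u+\bar\xi,\,a+\psi_{\bar\xi})$. Put $U=u+\bar\xi$, which is again an independent uniform bit. Then
\[
a+\psi_{\bar\xi}=a+\psi_0+\bar\xi v^*=(uv^*+a)+\psi_0+Uv^*.
\]
So the triple can be generated from the state $(W,\psi_0,\psi_1)$ and the output $uv^*+a$. The argument for Bob is the same.
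\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Each of $H,H'$ has rank $m$ except with probability $2^{m-R}$. When both do, the analyzer outputs $H\tilde u(H'\tilde v)^\top+A+B=uv^\top+A+B$.

Consider an attack on Alice; the case of Bob is its transpose. Apply Lemma~\ref{lem:compose}, at a cost of $R^22^{-\Omega(N)}$. The attacker has then fixed a factor $V_{kl}$ for each bit product and an announcement $H^*$, independently of $(H,\tilde u,\tilde A)$. After removing its own masks, it sees
\[
H,\qquad O^*=\mathrm{diag}(\tilde u)V+\tilde A,\qquad A+H\tilde AH^{*\top}.
\]
The matrix $O^*$ is uniform and independent of $(H,\tilde u)$. Adding $HO^*H^{*\top}$ to the last item turns it into
\[
Y=A+\sum_k\tilde u_kh_kw_k^\top,
\]
where $h_k$ is column $k$ of $H$ and $w_k^\top$ is row $k$ of the fixed matrix $VH^{*\top}$. It remains to simulate $(H,Y)$.

Let $\hat w_k=(1,w_k)\in\F^{m+1}$, and let
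\[
S_k=\mathrm{span}\{h_j\hat w_j^\top:j<k\}\subseteq\F^{m\times(m+1)}.
\]
Call $k$ \emph{saturated} if $h\hat w_k^\top\in S_k$ for every $h\in\F^m$. If $k$ is not saturated, the vectors $h$ with $h\hat w_k^\top\in S_k$ form a proper subspace. Hence, given $h_1,\dots,h_{k-1}$, with probability at least $1/2$ either $k$ is saturated or $\dim S_{k+1}>\dim S_k$. The dimension can grow at most $m(m+1)\leq R/4$ times. The probability that no index is saturated is therefore at most
\[
\Pr[\mathrm{Bin}(R,1/2)\leq R/4]\leq e^{-R/8}.
\]

The simulator draws $H$, takes the first saturated $k$, and sets $v^*=w_k$ and $B^*=0$. These do not depend on $(u,A)$. By saturation, for every $u$ there is $c\in\F^R$ with $\sum_jc_jh_j\hat w_j^\top=u\hat w_k^\top$. Reading the first column and the remaining columns separately gives
\[
Hc=u,\qquad\sum_jc_jh_jw_j^\top=uv^{*\top}.
\]
Given $H$, Alice's vector is thus distributed as $c+\kappa$ with $\kappa$ uniform in $\ker H$. Consequently
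\[
Y=(uv^{*\top}+A)+\sum_j\kappa_jh_jw_j^\top.
\]
The first term is the ideal output, and the simulator can sample the second.
\end{proof}

\subsection{Missing details from Section~\ref{sec:many}}
\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Write
\[
Q(v)=\sum_iQ_i(v_i)+\sum_{i<j}L_{ij}(v_iv_j^\top)
\]
with each $L_{ij}$ linear, and put $L_{ji}=L_{ij}$. Respondent $i$ draws a uniform matrix $A_{ij}$ for each $j\neq i$. Each pair $i<j$ computes $O_{ij}=v_iv_j^\top+A_{ij}+A_{ji}$ by Algorithm~\ref{alg:outer}. Each respondent also announces
\[
P_i=Q_i(v_i)+\sum_{j\neq i}L_{ij}(A_{ij}).
\]
The analyzer outputs $\sum_iP_i+\sum_{i<j}L_{ij}(O_{ij})=Q(v)$.

Consider an attack on respondent $1$; other indices differ only by transposes. By Lemma~\ref{lem:compose}, the attacker fixes one vector $v_j^*$ for each $j>1$, and sees $P_1$ and $O_j^*=v_1v_j^{*\top}+A_{1j}$. The $O_j^*$ are independent and uniform. Moreover,
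\[
P_1+\sum_{j>1}L_{1j}(O_j^*)=Q_1(v_1)+\sum_{j>1}L_{1j}(v_1v_j^{*\top}).
\]
The right side differs from $Q(v_1,v^*)$ by a function of $v^*$, so the view can be generated from $v^*$ and $Q(v_1,v^*)$. Taking $R=O(m^2+\lambda+\log n)$ and $N=O(\lambda+\log(nR))$ bounds the total error and leakage by $2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instances}]
Use only $2t+1$ instances, so that $K=2t+1$. Let $\KK$ be the smallest extension of $\F$ with more than $K$ elements. Fix distinct nonzero $\omega_1,\dots,\omega_K\in\KK$, and coefficients $\gamma_k$ with $\sum_k\gamma_kP(\omega_k)=P(0)$ for every polynomial $P$ of degree at most $2t$. Fix an $\F$-linear map $\tau\colon\KK\to\F$ with $\tau(1)=1$, and apply it to vectors coordinatewise. We evaluate the polynomials of $Q$ over $\KK$.

Respondent $i$ draws a uniform vector $P_i$ of polynomials over $\KK$ of degree at most $t$, subject to $P_i(0)=v_i$, and sets $s_i^k=P_i(\omega_k)$. It also draws $z_i^1,\dots,z_i^K\in\F^{m'}$ uniformly with sum zero. On instance $k$, the respondents compute
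\[
o_k=\tau\big(\gamma_kQ(s_1^k,\dots,s_n^k)\big)+\sum_iz_i^k.
\]
This has degree two over $\F$ in the bits of the inputs $(s_i^k,z_i^k)$, so Lemma~\ref{lem:quad} applies. The analyzer outputs $\sum_ko_k=\tau(Q(v))=Q(v)$.

Consider an attack on $i$. We may assume that the compromised set $C$ has size exactly $t$, since an attacker can emulate an honest instance. The inputs $(s_i^k,z_i^k)_{k\in C}$ are uniform whatever $v_i$ is. Put them in the state, along with the coins that $i$ uses on those instances and the attacker's coins, and condition on all of these. The attack on the honest instances is now fixed. By Lemma~\ref{lem:compose}, it amounts to fixing $(s_j^k,z_j^k)$ for $j\neq i$ and $k\notin C$, and then seeing $(o_k)_{k\notin C}$.

Because of the masks $z_i^k$, these outputs are uniform subject to their sum. There are exactly $t+1$ honest instances. For each $j\neq i$, the attacker's shares therefore lie on a unique vector $P_j$ of polynomials of degree at most $t$. Define $s_j^k=P_j(\omega_k)$ for $k\in C$ as well, and put $s^*=(P_j(0))_{j\neq i}$. Then
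\begin{align*}
\sum_{k\notin C}o_k={}&\tau\big(Q(v_i,s^*)\big)+\sum_{k\in C}\tau\big(\gamma_kQ(s_1^k,\dots,s_n^k)\big)\\
&+\sum_{k\in C}z_i^k+\sum_{k\notin C}\sum_{j\neq i}z_j^k.
\end{align*}
All terms but the first are determined by the state.

The entries of $s^*$ need not be bits, so set $v^*=\tau(s^*)$. A monomial of $Q$ that involves $v_i$ is either a product of its bits, or one of its bits times one entry of $s^*$. Since $\tau$ is $\F$-linear and fixes $\F$, it maps such a monomial to its value at $(v_i,v^*)$. Hence $\tau(Q(v_i,s^*))$ differs from $Q(v_i,v^*)$ by a function of $s^*$. This completes the simulation. Running Lemma~\ref{lem:quad} with parameter $\lambda+\lceil\log_2K\rceil$ gives the stated bounds.
\end{proof}

\subsection{Missing details from Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
Start from the cubic encoding of Theorem~\ref{thm:cubic}. Write each of its output bits as a sum of monomials $M_j$. Replace that bit by the list $(M_j+b_j)_j$, where the $b_j$ are fresh uniform bits subject to having sum zero. The list is uniform subject to summing to the original bit, so this is still an exact encoding.

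Each entry has the form $xyz+b$, with $x,y,z,b$ affine in the variables. It suffices to encode this function of four bits in degree two, within $2^{-\Omega(N)}$ and with size $\poly(N)$. We then encode all entries with independent randomness. The errors add, and $N=O(\lambda+\log s)$ suffices.

\emph{Construction.} Let $8$ divide $N$. Split $[N]$ into the first coordinate, a set $I$ of size $5N/8$, and a set $J$ of size $3N/8-1$. Let $\Gamma\in\F^{N\times N}$ be an invertible matrix, chosen below. With $r\in\F^I$ and $r'\in\F^J$ uniform, put
\[
(x_k)_k=\Gamma(x,r,0),\qquad(y_k)_k=\Gamma^{-\top}(y,0,r').
\]
Then $\sum_kx_ky_k=xy$. Let $(b_k)_k$ be uniform with sum $b$. For each $k$, draw uniform bits $a_k,c_k$ and uniform matrices $\Lambda_{k0},\Lambda_{k1}\in\F^{N\times3}$. Output
\begin{gather*}
w_k=y_kz+c_k,\quad o_k=x_kc_k+b_k,\quad X_k=x_k+a_k,\\
\Lambda_{k0}\,(1+a_k,\ y_k,\ 1+c_k)^\top,\\
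\Lambda_{k1}\,(1+a_k,\ 1+y_k,\ 1+z+c_k)^\top.
\end{gather*}
Every output has degree at most two.

\emph{Decoding.} Let $\chi_{kj}$ indicate that the vector multiplied by $\Lambda_{kj}$ is zero. By inspection,
\[
\chi_{kj}=a_kw_k\ind{y_k=j}.
\]
The corresponding output is zero if $\chi_{kj}=1$ and uniform otherwise. So all the $\chi_{kj}$ can be read off, except with probability $2N2^{-N}$. Since $\chi_{k0}+\chi_{k1}=a_kw_k$, the decoder obtains
\[
p_k:=o_k+X_kw_k+\chi_{k0}+\chi_{k1}=x_ky_kz+b_k.
\]
These sum to $xyz+b$.

\emph{Simulation.} The encoding is a fixed randomized function of $(w,p,X,\chi)$. Change variables from $(c_k,b_k)_k$ to $(w,p)$. Then $w$ is uniform, $p$ is uniform with sum $xyz+b$, and $w,p,a,r,r'$ are independent. Put
\[
S=\{k:w_k=1\},\qquad S'=\{k:w_k=a_k=1\}.
\]
For $k\notin S$, both $\chi_{kj}$ vanish and $X_k$ is an independent uniform bit. Given $w$ and $(a_k)_{k\in S}$, the remaining entries of $X$ and $\chi$ are determined by $(x_k)_{k\in S}$ and $(y_k)_{k\in S'}$. These two vectors are independent and uniform whenever $\Gamma_{S,I}$ and $(\Gamma^{-\top})_{S',J}$ have full row rank. In that case everything can be sampled from $xyz+b$ alone.

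It remains to choose $\Gamma$. By Hoeffding's inequality, $|S|\leq9N/16$ and $|S'|\leq5N/16$ except with probability $2e^{-N/128}$. For uniform invertible $\Gamma$, a fixed nonzero combination of its rows vanishes on $I$ with probability at most $2^{-|I|}$. The same holds for $\Gamma^{-\top}$ and $J$. For sets of the stated sizes, a rank condition thus fails with probability at most
\[
2^{|S|-|I|}+2^{|S'|-|J|}\leq3\cdot2^{-N/16}.
\]
By Markov's inequality, all but a $2^{-\Omega(N)}$ fraction of $\Gamma$ have failure probability $2^{-\Omega(N)}$ over $(S,S')$. The law of $(S,S')$ does not depend on the input, so any such $\Gamma$ works for all inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:enc} and Theorem~\ref{thm:instances}, each with parameter $\lambda+1$. The map $Q$ in Algorithm~\ref{alg:main} is a quadratic map composed with a linear one, so it has degree two. The protocol uses $\poly(n,s,K,\lambda)$ gates and payload bits, and each respondent knows all its gate inputs at the outset. Lemma~\ref{lem:gates} then gives the communication bound.

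\emph{Utility.} In an honest run, $\sum_jr_j$ and $\sum_j\rho_j$ are independent and uniform. Except with probability $2^{-\lambda}$, the analyzer recovers $Q$ and decodes it to $f(x,\sum_jr_j)$. This value is distributed as $\calM(x)$.

\emph{Privacy.} By Theorem~\ref{thm:instances}, the view of an attack on $i$ is within $2^{-\lambda-1}$ of a randomized function of a state $\sigma$ and
\[
\textstyle\hat f\big(x_i,x^*,\ r_i+\sum_{j\neq i}r_j^*;\ \rho_i+\sum_{j\neq i}\rho_j^*\big).
\]
The starred values belong to $\sigma$, which is independent of $(x_i,r_i,\rho_i)$. Given $\sigma$, both sums are therefore independent and uniform. By Lemma~\ref{lem:enc}, the displayed value is within $2^{-\lambda-1}$ of a fixed randomized function of $\calM(x_i,x^*)$. The leakage is thus at most $\eta$.

For each $\sigma$, the simulated view is a post-processing of $\calM(x_i,x^*)$, so it is $(\eps,\delta)$-DP in $x_i$. Averaging over $\sigma$ preserves this. For all records $x,x'$ and every event $E$,
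\[
\Pr[\View(x)\in E]\leq e^\eps\big(\Pr[\View(x')\in E]+\eta\big)+\delta+\eta.
\]

\emph{Deleting rule.} Condition on the attacker's coins and on the reports it reads from compromised instances. Lemmas~\ref{lem:gates} and~\ref{lem:compose} replace each gate on an honest instance by an exact gate, at a cost of $O((\dcr)^{1/20})$ per gate. A union bound over the gates adds a term of the same order to the error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For histograms, add to each count independent integer noise with $\Pr[Z=z]\propto e^{-\eps|z|/2}$, and clamp the result to $[0,n]$. For selection, output $j$ with probability proportional to $e^{\eps c_j/2}$, where $c_j$ is the sum of coordinate $j$~\cite{mt}. Both mechanisms are $\eps$-DP and have error $O(\log d/\eps)$ in the counts with probability $0.999$.

Each is within distance $2^{-\lambda}$ of a mechanism of formula size $\poly(n,d,\lambda)$. For histograms, the noise may be clamped to $[-n,n]$ without changing the output. It can then be sampled by comparing a uniform integer with $2n$ constants. For selection, look up rounded weights in a table indexed by $c_j\in\{0,\dots,n\}$. Then compare their prefix sums with a uniform dyadic fraction of their total. Table lookup on $O(\log n)$ bits, iterated addition, multiplication and comparison all have logarithmic-depth circuits, and hence polynomial-size formulas.

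The approximating mechanisms are $(\eps,(1+e^\eps)2^{-\lambda})$-DP. Apply Theorem~\ref{thm:main} with $\lambda=\log_2(1/\delta)+O(1)$.
\end{proof}

\end{document}
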